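# Optimal Complete Belief Update with Order-of-Magnitude Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldszmidt's algorithm *Predict* finds plausible values in a network quantified with ranks. It is polynomial and sound, but it is guaranteed to be complete only when the relevant loops are absent or blocked. We give an algorithm, *Resolve*, that is always complete, accepts arbitrary evidence, and returns exact ranks. Its cost is governed by a structural parameter $\theta$, which can be polynomial when the treewidth is linear. Our main theorem shows that this parameter is the right one for every network. For every graph, all domain sizes and every evidence set, $\theta$ is polynomially equivalent to the message length of the best complete propagation scheme. The lower bound is unconditional and allows subtraction. We also give a width condition under which *Resolve* finds its own decomposition and runs in polynomial time, and we extend the results to numerical probabilities.

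## 1 Introduction

Ranking functions [16] replace probabilities by their orders of magnitude, and one reason for doing so is the hope of cheaper inference. Goldszmidt [11] showed that a single forward pass, *Predict*, soundly bounds the plausible values of every node. He proved the pass complete when the network has no undirected cycles, when believed nodes block all backpaths, and when the quantification is definite. Otherwise his method recovers completeness by conditioning, at a cost exponential in the size of a cutset.

Jointree propagation and variable elimination [8, 15] compute exact ranks in time exponential in the treewidth. Among guarantees that hold for all quantifications, this is commonly regarded as the limit. Conditional lower bounds support this view for undirected models [5] and for Bayesian networks with large domains [14]. The methods we know that go below treewidth need special tables, such as noisy-MAX [10, 17] or functional ones [6].

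We determine, up to a polynomial, the cost of complete propagation on each network. Let $N$ be the input length and $d$ the largest domain size. Let $r$ be the least message length with which plausibility can be decided, for all quantifications, by bilinear message passing along a fixed tree. We define a combinatorial cost $\theta$ and a width $w$ and prove the following.

1. Given a decomposition of cost $\theta$, exact ranks can be computed in time polynomial in $N$ and $\theta$ (Theorems 1 and 2).
2. For every network, $r\le\theta\le 2d\,r^{68}$ (Theorem 6, the main theorem).
3. With no decomposition supplied, exact ranks can be computed in time $N^{O(w)}$, where $w\le5\log_2\theta$ (Theorem 3).

Goldszmidt's three conditions all reduce to the case $w\le1$. Bounded treewidth implies bounded $w$, and there are networks of linear treewidth with $w\le3$.

Several tools come from earlier work. Our signed auxiliary variables are of the kind used for noisy-MAX by Takikawa and D'Ambrosio [17] and by Díez and Galán [10]. We apply them to arbitrary binary tables. We pass from sums to minima with the minimum-weight bases of Bodlaender, Cygan, Kratsch and Nederlof [3]. Measuring a tree-structured representation by the matrices of its cuts is familiar from knowledge compilation [2, 7], and one step of our lower bound uses the fooling-set argument of [9].

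Section 2 fixes notation and proves a lemma on dominators. Section 3 presents *Resolve*, conditions for polynomial time, and the optimality theorem. Section 4 treats numerical probabilities, and Section 5 discusses what remains open.

## 2 Rankings, Networks, and Queries

A network is a directed acyclic graph $\Gamma$ on $n$ nodes. Node $v$ has parents $\pi(v)$ and a variable $x_v\in\{0,\dots,d_v-1\}$, with $d_v\ge2$. It is *binary* if $d_v=2$. A quantification gives each node a table $\kappa(x_v\mid x_{\pi(v)})\in\mathbb N\cup\{\infty\}$ with a zero in every row.

The rank of a world is the sum of its table entries. The rank of an event is the least rank of a world in it, and the event is *plausible* if its rank is zero. Tables are listed explicitly, with ranks written in binary. Thus $N$ exceeds both $n$ and the size of each table.

A query asks for $\kappa(e)$, where $e$ assigns values to a nonempty set $T$ of nodes. This covers belief update, since $\kappa(x\mid e)=\kappa(x,e)-\kappa(e)$ when $\kappa(e)$ is finite.

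We first apply the usual pruning. We delete the arcs leaving $T$, substituting the values given by $e$, and then delete the nodes with no directed path to $T$. Neither step changes $\kappa(e)$, or $P(e)$ in a probabilistic network. After renaming values, we may therefore assume that

$$e \text{ is the event that every sink takes the value } 1.$$

All structural parameters refer to the pruned network. Its treewidth is that of its moral graph.

### 2.1 Exits and Dominators

An *exit* of $v$ is a directed path from $v$ to a sink, including both ends. A node $u$ *dominates* $v$ if it lies on every exit of $v$. In particular, $v$ dominates itself. Splicing paths gives two standard facts.

- **(D1)** Domination is a partial order. The dominators of a node form a chain, in which topologically later nodes dominate earlier ones.
- **(D2)** If $u$ dominates $v$, it dominates every node on a directed path from $v$ to $u$. If also $u\ne v$, it dominates every child of $v$.

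An *antichain* is a set in which no node dominates another.

**Lemma 1** *Let $A$ be an antichain, and choose a child $h(p)$ of each non-sink $p\in A$. There is $F\subseteq A$ with $|F|\ge|A|/5$ such that, for every non-sink $p\in F$, the node $h(p)$ has an exit avoiding $F$.*

*Proof.* We build an undirected graph on $A$, adding at most two edges for each $p\in A$.

First, if $p$ is not a sink, fix an exit of $h(p)$. If it meets $A$, join $p$ to its first node $s_0(p)$ in $A$. By acyclicity, $s_0(p)\neq p$.

Second, suppose that every exit of $p$ meets $A\setminus\{p\}$. The first such node is not the same on all exits, since it would then dominate $p$. Choose two different first nodes $s_1(p),s_2(p)$ and join them.

The graph has average degree at most 4. By Turán's theorem it has an independent set $F$ with $|F|\ge|A|/5$.

Every $p\in A$ has an exit avoiding $F\setminus\{p\}$, by induction in reverse topological order. Indeed, either $p$ has an exit avoiding $A\setminus\{p\}$, or one of $s_1(p),s_2(p)$ is outside $F$. In the second case we go to that node without meeting $A$ on the way, and continue by induction.

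Now let $p\in F$ be a non-sink. If the fixed exit of $h(p)$ misses $A$, we are done. Otherwise follow it to $s_0(p)\notin F$, and continue along an exit of $s_0(p)$ that avoids $F$. ∎

## 3 Computing Exact Ranks

We begin with an identity for probability tables, which *Resolve* will apply to deterministic ones. Give each binary node $v$ a *switch* $a_v\in\{\text{off},\text{on}\}$. Writing $[\cdot]$ for an indicator, define

$$f_v(a_v,x_{\pi(v)})=\begin{cases}1&a_v\text{ off}\\ P(x_v=1\mid x_{\pi(v)})&a_v\text{ on,}\end{cases}
\qquad
g_v(a_v,x_v)=\begin{cases}[x_v=0]&a_v\text{ off}\\ [x_v=1]-[x_v=0]&a_v\text{ on.}\end{cases}$$

Then $\sum_{a_v}f_vg_v=P(x_v\mid x_{\pi(v)})$. A non-binary node has no switch, and we put $f_v=P(x_v\mid x_{\pi(v)})$ and $g_v(x_v)=1$. Finally, at each sink we multiply $g_v$ by $[x_v=1]$. This gives

$$P(e)=\sum_a\sum_x\prod_v f_vg_v. \qquad (1)$$

**Definition 1 (Live assignments.)** *An assignment to a set of value variables and switches is* live *if every node that it switches on has an exit containing no node that it switches off.*

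A restriction of a live assignment is live. Hence the number of live assignments of a union of sets is at most the product of their separate numbers.

**Lemma 2** *If an assignment $a$ to all switches is not live, then $\sum_x\prod_vf_vg_v=0$.*

*Proof.* Let $v$ be on, with an off node on each of its exits. Let $W$ be the set of nodes reachable from $v$ by directed paths with no off node. Then $W$ contains no sink, and every child of a node of $W$ is in $W$ or is off. The factor $f$ of an off node is constant. So only the factors of nodes in $W$ depend on the variables $x_z$ with $z\in W$.

Sum out these variables in reverse topological order. Each non-binary node contributes 1. Eventually we reach an on node $z$, which contributes $f_z\sum_{x_z}g_z(\text{on},x_z)=0$. ∎

**Definition 2 (Cost.)** *A* decomposition *is a tree whose vertices carry bags of value variables and switches. The scope of each $f_v$ and each $g_v$ must lie in some bag, and the bags containing any one variable must form a subtree. Its* cost *is the largest number of live assignments of a bag. The least cost of a decomposition is $\theta(\Gamma)$.*

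By duplicating bags, we may assume that the tree is rooted and that each internal vertex has two children. We may also assume that each $f_v$ and $g_v$ is carried by its own leaf, whose bag contains its scope. Any other leaf carries the factor 1.

A *message* is a vector indexed by the live assignments of a bag. A leaf sends the values of its factor. An internal vertex that receives $m_1$ and $m_2$ sends

$$(m_1*m_2)(\sigma)=\Big(\sum_{\sigma_1\sim\sigma}m_1(\sigma_1)\Big)\Big(\sum_{\sigma_2\sim\sigma}m_2(\sigma_2)\Big), \qquad (2)$$

where $\sim$ means agreement on common variables. The operation $*$ is bilinear.

**Lemma 3** *The entries of the root message sum to $P(e)$.*

*Proof.* By the subtree condition, their sum is the sum of $\prod_vf_vg_v$ over all $(a,x)$ that are live on every bag. This requirement concerns only $a$, and every live $a$ meets it. By Lemma 2, each excluded $a$ contributes zero to (1). ∎

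Ranks admit no subtraction, so (1) has no direct analogue for them. Instead we minimize over deterministic networks.

For each node, fix a default function that selects a value of rank zero in every row. Each finite entry $\kappa(x_v=b\mid y)$ defines an *option* for $v$. This is the function that maps $y$ to $b$ and agrees with the default elsewhere. The *price* of the option is that entry. An option is a deterministic probability table, so it determines a factor $f_v$.

> PROCEDURE *Resolve*
>
> **Input:** A pruned network with ranks, and a decomposition.
> **Output:** $\kappa(e)$.
>
> 1. Visit the tree from the leaves upward, forming a list of pairs (price, message) at each vertex.
>
>    1.1 At the leaf carrying $f_v$, list one pair for each option of $v$. At any other leaf, list its fixed message at price 0.
>
>    1.2 At an internal vertex, list $(c_1+c_2,\;m_1*m_2)$ for all pairs $(c_1,m_1)$ and $(c_2,m_2)$ kept by the two children.
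>
>    1.3 Scan the list by nondecreasing price. Keep a pair if and only if its message is outside the rational span of those already kept.
>
> 2. Return the least price of a pair kept at the root whose message has nonzero sum, or $\infty$ if there is none.
>
> END *Resolve*

Figure 1: *Exact ranks from minimum-price bases of messages.*

**Theorem 1** *Resolve runs in time polynomial in $N$ and in the size and cost of the decomposition.*

*Proof.* To list the live assignments of a bag, set its switches in reverse topological order. Off is always permitted, and a reachability test decides whether on is permitted. This search has no dead ends.

If the cost is $s$, each message has at most $s$ entries, so at most $s$ pairs are kept at a vertex. Each list therefore has at most $\max(N,s^2)$ pairs. Each entry is a sum of $2^{O(N)}$ terms from $\{0,1,-1\}$, so it has $O(N)$ bits. Step 1.3 is exact Gaussian elimination. ∎

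**Theorem 2** *Resolve returns $\kappa(e)$. In particular, it is sound and complete on every network.*

*Proof.* A choice of one option per node determines a single world. The rank of that world is at most the total price, because each node uses either its altered row or a default of rank zero. Conversely, a world of finite rank arises by choosing its own table entries as options, and the total price is then its rank. So $\kappa(e)$ is the least price of a choice whose world satisfies $e$. By Lemma 3, the root message of a choice sums to 1 if its world satisfies $e$, and to 0 otherwise.

Two statements hold at every vertex.

(a) Each kept pair is the price and message of a choice of options at the leaves below.

(b) The message of any such choice of price $c$ is a linear combination of kept messages of price at most $c$.

Statement (a) is immediate. For the list before Step 1.3, statement (b) is trivial at a leaf, and follows at an internal vertex from induction and bilinearity. Step 1.3 preserves it, since a discarded message is spanned by kept messages of no greater price.

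By (b), a choice of price $c$ that satisfies $e$ yields a kept root pair with price at most $c$ and nonzero sum. By (a), every kept root pair with nonzero sum comes from a choice that satisfies $e$. ∎

### 3.1 Conditions for Polynomial Time

Let $\Delta_v$ be the set of switches of the binary dominators of $v$, and put

$$I_v=\operatorname{scope}(f_v)\cup\Delta_v,\qquad O_v=\{x_v\}\cup\Delta_v .$$

A live assignment cannot switch a node on and one of its dominators off. By (D1), $\Delta_v$ therefore has at most $n+1$ live assignments. So $I_v$ and $O_v$ each have at most $N^2$.

**Definition 3 (Width.)** *The* width *$w(\Gamma)$ is the generalized hypertree width of the hypergraph whose edges are all the $I_v$ and $O_v$. That is, it is the least $k$ for which some decomposition has each of these sets inside a bag, and each bag inside a union of at most $k$ of them.*

**Lemma 4** *If some decomposition has every bag inside a union of at most $k$ sets $O_v$, then $w\le k$.*

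*Proof.* For each binary $u$, consider the value variables and switches of the nodes dominated by $u$. By (D2), these variables are connected through the scopes of the factors, so the bags that meet them form a subtree. Add $a_u$ to all those bags.

The result is a decomposition in which every $I_v$ and $O_v$ lies in a bag. If a variable of node $z$ belongs to $O_v$, then $z$ dominates $v$, and so $\Delta_z\subseteq O_v$. Hence each enlarged bag is covered by the same sets as before. ∎

**Theorem 3** *The rank $\kappa(e)$ can be computed in time $N^{O(w)}$ from the network alone. Moreover, $w\le5\log_2\theta$.*

*Proof.* We use two published results. A hypergraph of generalized hypertree width $w$ has hypertree width at most $3w+1$ [1]. For a hypergraph $H$ and an integer $k$, one can decide in time $|H|^{O(k)}$ whether the hypertree width is at most $k$, and if so construct a tree decomposition whose bags are each covered by $k$ edges [12].

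Trying $k=1,2,\dots$ gives, in time $N^{O(w)}$, a decomposition of cost at most $N^{6w+2}$. Theorems 1 and 2 then apply.

For the inequality, take a bag in a decomposition of cost $\theta$. Suppose it consists of the value variables of a set $X$ and the switches of a set $S$. Let $A$ be the antichain of nodes of $S$ that dominate no other node of $S$. The sets $O_v$ with $v\in X\cup A$ cover the bag.

Take $F\subseteq A$ from Lemma 1, with $h$ arbitrary. Each $p\in F$ has an exit that meets $F$ only in $p$. For $Q\subseteq F$, switch on exactly those nodes of $S$ that have an exit avoiding $F\setminus Q$. This assignment is live, because every node on such an exit has such an exit itself. Within $F$ it switches on exactly $Q$. Thus $\theta\ge2^{|X|+|A|/5}$, and Lemma 4 finishes the proof. ∎

We now compare this with [11]. In topological order, *Predict* computes the set $S_v$ of values that have rank zero in some row indexed by $\prod_{p\in\pi(v)}S_p$. Every world of rank zero has $x_v\in S_v$.

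Restrict each domain to $S_v$, and substitute out the *believed* nodes, those with $|S_v|=1$. Every remaining row still has a zero, and the worlds of rank zero are preserved. Call the result the *reduced* network.

**Corollary 1** *Under any of the three completeness conditions of [11], each node $t$ either is believed or has width 1 in the reduced network pruned to $t$.*

*Proof.* A definite quantification has one zero per row, so every node is believed.

Otherwise, suppose a node of the pruned reduced network has two children. Directed paths from these children to $t$ first meet at some node $v$. This gives an undirected cycle. Removing $v$ from it gives a backpath, that is, a path between two parents of $v$ through their ancestors, and this backpath has no believed node. Both remaining conditions exclude this.

So each $v\ne t$ has exactly one child $c(v)$. Take the sets $I_v,O_v$ as bags, and join $I_v$ to $O_v$ and $O_v$ to $I_{c(v)}$. This is a decomposition of width 1. ∎

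For a more general condition, suppose that the nodes are partitioned into a *base* and some *threads*. The base contains the parents of all its nodes. A thread is a directed path of binary nodes. Each thread node has at most one parent besides its predecessor, and that parent lies in the base. Thus a thread models a binary state that is updated repeatedly, each time under the influence of one persistent cause. With deterministic tables it is a branching program of width two, a model whose special structure is well known [4].

Let $G$ be the moral graph of the base together with one vertex per thread, adjacent to the base parents of that thread's nodes.

**Theorem 4** *In this situation $w\le\operatorname{tw}(G)+2$. In particular, taking no threads, bounded treewidth implies bounded width.*

*Proof.* Take an optimal tree decomposition of $G$. Replace each base node $v$ by its variables, which lie in $O_v$. Replace each thread by all its switches, which lie in the set $O$ of its first node. This accommodates the factors of the base.

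For each thread node $z$, choose a bag containing its thread and its base parent, if it has one. Attach a copy of this bag, and add to the copy the value variable of the predecessor of $z$, if there is one. The copy contains the scope of $f_z$ and that of the predecessor's factor $g$. One more copy per thread receives the value variable of its last node. Lemma 4 now applies. ∎

**Example.** Take 4-regular expanders $X$ on $m$ vertices, which have treewidth $\Omega(m)$ [13]. Create a root for each vertex of $X$. Create one thread that runs through the edges of $X$, reading the two ends of each edge at consecutive nodes.

The network has $5m$ nodes, in-degree at most two, and one sink. It contains a subdivision of $X$, so its treewidth and all its loop cutsets have size $\Omega(m)$. However, $G$ is a star. Hence $w\le3$, and exact ranks take polynomial time for every quantification.

*Predict* can be incomplete here. Let both values of each root be plausible, and let the thread accumulate parity. Each root is read four times, so the sink is always 0. Yet *Predict* finds no believed node.

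Improving the form of the exponent in Theorem 3 would require a corresponding improvement for the clique problem.

**Theorem 5** *Deciding whether an $m$-vertex graph has a $k$-clique reduces in polynomial time to deciding plausibility in a binary network with one sink, in-degree at most two, and $w\le2k+5$. Hence plausibility is W[1]-hard for the parameter $w$. A running time of $\varphi(w)N^{o(w)}$ would give one of the form $\varphi'(k)m^{o(k)}$ for $k$-clique.*

*Proof.* We may assume that $k\ge2$ and that the graph has an edge. Number its vertices $1,\dots,m$.

For each $i\le k$, the base has a path $s_{i,1}\to\dots\to s_{i,m-1}$ whose rank-zero assignments are the nondecreasing 0/1 sequences. Such a sequence encodes a vertex $c_i$ by $s_{i,c}=[c\ge c_i]$.

For each $i<j$ and each ordered pair $(c,c')$ of adjacent vertices, the base has a root $y_{ijcc'}$ with both values plausible. When true, this root *proposes* $c$ for $i$ and $c'$ for $j$. Let $\Phi_{i,c}$ be the conjunction of the negations of all roots that can propose $c$ for $i$.

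Add deterministic threads computing the following formulas, the first for each $i<j$ and the others for each $i$:

$$\textstyle\bigvee_{(c,c')}y_{ijcc'},$$
$$s_{i,1}\vee\big(\Phi_{i,1}\wedge\big(s_{i,2}\vee(\Phi_{i,2}\wedge\cdots(s_{i,m-1}\vee\Phi_{i,m-1}))\big)\big),$$
$$\neg s_{i,m-1}\vee\big(\Phi_{i,m}\wedge\big(\neg s_{i,m-2}\vee(\Phi_{i,m-1}\wedge\cdots(\neg s_{i,1}\vee\Phi_{i,2}))\big)\big).$$

Each formula can be evaluated from the inside outward, one literal at a time, so a thread suffices. The first says that some edge is proposed for $i,j$. The second says that nothing below $c_i$ is proposed for $i$, and the third that nothing above $c_i$ is. Their conjunction is thus plausible exactly when there is a $k$-clique.

Deleting from $G$ the $2k$ threads of the last two kinds leaves paths and stars, so $\operatorname{tw}(G)\le2k+1$. The proof of Theorem 4 gives a decomposition whose bags are covered by $2k+3$ sets $O_v$.

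Finally, collect the sinks with a path of AND nodes. Add the switches of this path to all bags, and accommodate its value variables one at a time in copied bags, as before. This needs two more sets $O_v$ per bag. By Lemma 4, $w\le2k+5$. ∎

### 3.2 Optimality on Every Network

**Definition 4 (Propagation schemes.)** *Let $K$ be a field, the Boolean semiring, or the min-plus semiring (whose zero is $\infty$). A* scheme *for $\Gamma$ is a rooted binary tree in which each node of $\Gamma$ labels its own leaf. A labelled leaf sends a vector over $K$ that is an arbitrary function of that node's table. Other leaves send fixed vectors. Each internal vertex applies a fixed bilinear map to the two vectors it receives, and the root produces a scalar.*

*The scheme is* complete *if, for every quantification with ranks in $\{0,\infty\}$, this scalar differs from the zero of $K$ exactly when $e$ is plausible. Its* length *is the largest dimension of its vectors. The least length of a complete scheme is $r(\Gamma)$.*

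Variable elimination, jointree propagation and conditioning on a fixed cutset all give complete schemes. The definition also allows arbitrary recodings of the tables and arbitrary linear compression of the messages.

**Theorem 6** *For every pruned network, with arbitrary domain sizes,*

$$r(\Gamma)\le\theta(\Gamma)\le2d\;r(\Gamma)^{68}.$$

*Moreover, from the tree of any complete scheme of length $r$, a decomposition of cost at most $2d\,r^{68}$ can be constructed in polynomial time.*

*Proof.* For the first inequality, replace each row by the uniform distribution on its values of rank zero. Then $P(e)>0$ exactly when $e$ is plausible. By Lemma 3, the messages (2), summed at the root, form a complete scheme.

Now fix a complete scheme of length $r$ and an edge of its tree. The edge partitions the nodes of $\Gamma$ into two sides $L$ and $R$. The output is linear in the vector sent along that edge, so it has the form

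$$\sum_{i=1}^r\phi_i(\text{tables of }L)\,\psi_i(\text{tables of }R). \qquad (3)$$

We use the following fact.

(†) *If an $s\times s$ matrix is nonzero exactly on its diagonal and is a sum of $k$ products $\phi(\text{row})\psi(\text{column})$, then $s\le k$.*

Over a field this is a rank bound. In the two semirings, a sum is zero only if all its terms are, and a product is zero only if a factor is. Each product is then nonzero on at most one diagonal entry.

Call an arc *crossing* if its ends lie on different sides. Define:

- $C$, the set of tails of crossing arcs, which contains no sink;
- $B\subseteq C$, the set of binary nodes in $C$;
- $D\subseteq C$, the set of nodes with children on both sides;
- $\alpha$, the largest size of an antichain in $C$.

For each $p\in C$, fix a crossing arc $p\to h(p)$. All tables constructed below are deterministic.

**Step 1: $\prod_{p\in C\setminus B}d_p\le r^2$.**

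Put $F=C\setminus B$, and choose $b_p,b'_p\in\{1,\dots,d_p-1\}$ for each $p\in F$. Let node $v$ take the value 0 if some parent is 0, or if $x_p\ne b'_p$ for some $p\in F$ with $h(p)=v$. Otherwise let $v$ take $b_v$ if $v\in F$, and 1 if not.

If $b=b'$, no node is 0 and $e$ holds. If $b_p\ne b'_p$, then $h(p)$ is 0, and this value propagates to a sink.

The number $b_p$ occurs only in the table of $p$, and $b'_p$ only in that of $h(p)$. So each side holds one number for each $p\in F$, and $e$ holds exactly when the two sides agree. By (3) and (†), $\prod_{p\in F}(d_p-1)\le r$. Finally, $d_p\le(d_p-1)^2$ for $d_p\ge3$.

**Step 2: $2^\alpha\le r^5$.**

Apply Lemma 1 to a largest antichain in $C$, obtaining a set $F$. Let $U$ be the set of nodes with an exit avoiding $F$. It contains all sinks and every $h(p)$ with $p\in F$, and each of its nodes has an exit inside $U$.

For $b,b'\in\{0,1\}^F$, let each $p\in F$ take the constant value $b_p$. Let $v\in U$ take the value 1 if all its parents in $U$ are 1 and $x_p=b'_p$ for every $p\in F$ with $h(p)=v$. In all other cases a node takes the value 0.

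Again $e$ holds exactly when $b=b'$. As in Step 1, $r\ge2^{|F|}\ge2^{\alpha/5}$.

**Step 3: $|D|\le3\alpha$.**

By (D1), domination orders $D$ as a forest, with dominators above the nodes they dominate. Its leaves form an antichain, so there are at most $\alpha$ of them. Hence at most $\alpha$ elements have two or more elements immediately below them. It remains to count the elements $p$ that have exactly one element $p^-$ immediately below. Any other element of $D$ dominated by such a $p$ is dominated by $p^-$.

Take children of $p^-$ on opposite sides. By (D2), each has a directed path to $p$. Cut these two paths at their first common node $z$. One of the cut paths starts on the side opposite to $z$, and so contains a crossing arc. Let $q(p)\in C$ be the tail of that arc. Then:

(i) $q(p)$ is a proper descendant of $p^-$ in $\Gamma$;

(ii) $p$ dominates $q(p)$, by (D2);

(iii) $q(p)$ does not dominate $p^-$, because the other cut path, continued by an exit of $z$, avoids it.

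Suppose that $p\ne p'$ are two such elements and that $q(p')$ dominates $q(p)$, possibly with equality. By (ii), both $p$ and $p'$ dominate $q(p)$, so they are comparable.

If $p$ dominates $p'$, then $p^-$ dominates $p'$ and hence $q(p)$. This contradicts (i) and acyclicity.

If $p'$ dominates $p$, then $(p')^-$ dominates $p$ and hence $q(p)$. Both $(p')^-$ and $q(p')$ are then dominators of $q(p)$. By (i) and (D1), $q(p')$ dominates $(p')^-$, contradicting (iii).

So the nodes $q(p)$ are distinct and form an antichain in $C$. There are at most $\alpha$ of them.

**Step 4: the switches of $B$ have at most $2^{|D|}r^2$ live assignments.**

Identify a live assignment with the set $Q\subseteq B$ that it switches on. Let $U(Q)$ be the set of nodes with an exit avoiding $B\setminus Q$. It contains all sinks, each of its nodes has an exit inside it, and $U(Q)\cap B=Q$.

Associate tables with $Q$ as follows. A node of $U(Q)$ is 1 if all its parents in $U(Q)$ are 1, and is 0 otherwise. Nodes outside $U(Q)$ are 0. Let $M(Q,Q')$ be the output of the scheme when $L$ uses the tables of $Q$ and $R$ uses those of $Q'$. Then $M(Q,Q)$ is nonzero.

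Suppose that $Q\ne Q'$ and $Q\cap D=Q'\cap D$. Let $p$ be the last node, in a fixed topological order, that lies in exactly one of $U(Q)$ and $U(Q')$. By symmetry assume $p\in U(Q)$.

The node $p$ is not a sink, so it has a child $c\in U(Q)$. By the choice of $p$, also $c\in U(Q')$. Since $p\notin U(Q')$, we must have $p\in B\setminus Q'$. Thus $p\in Q\setminus Q'$, so $p\notin D$. As $p\in C\setminus D$, all its children lie on the side opposite to it.

Let the side of $p$ use the tables of $Q'$, and the other side those of $Q$. Then $x_p=0$, and so $x_c=0$. An exit of $c$ inside $U(Q)$ also lies inside $U(Q')$, because its nodes are later than $p$. The value 0 therefore propagates along it, whichever of the two tables each node uses, and $e$ fails.

Hence, among the live sets with a given intersection with $D$, the matrix with entries $M(Q,Q')M(Q',Q)$ is nonzero exactly on the diagonal. As in [9], expanding (3) writes this matrix as a sum of $r^2$ products:

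$$\sum_{i,j}\big(\phi_i(Q)\psi_j(Q)\big)\big(\psi_i(Q')\phi_j(Q')\big).$$

By (†), each of the at most $2^{|D|}$ classes has at most $r^2$ members.

**Step 5: the decomposition.**

Use the tree of the scheme, and identify each node of $\Gamma$ with its leaf. Place the variables as follows.

- The variables of a sink go in its own leaf.
- For a non-binary non-sink $p$, place $x_p$ on the smallest subtree containing $p$ and its children.
- For a binary non-sink $p$, place $x_p$ on the smallest subtree containing its children. Choose one child $c(p)$, and place $a_p$ on the tree path from $p$ to $c(p)$.

The scope of $f_v$ lies in leaf $v$. The scope of $g_v$ lies in leaf $v$ or leaf $c(v)$. So this is a decomposition.

The variables shared by the two ends of a tree edge are among the value variables of $C\setminus B$, the value variables of $D\cap B$, and the switches of $B$. By Steps 1–4, they have at most

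$$r^2\cdot2^{|D|}\cdot2^{|D|}r^2\le r^4\,2^{6\alpha}\le r^{34}$$

live assignments. Every variable in an internal bag is shared with at least one of the two child vertices. An internal bag therefore has at most $r^{68}$ live assignments.

In the bag of leaf $v$, the only variables that can be unshared are the value variables of binary parents of $v$ and, if $v$ is a sink, its own variables. For the tree edge at this leaf, $\pi(v)$ is contained in $C$. It is an antichain, since each parent has an exit through $v$ that avoids the others. By Step 2, this bag has at most $r^{34}\cdot r^5\cdot2d$ live assignments. Unlabelled leaves have empty bags. ∎

**Corollary 2** *A class of networks has complete schemes of length polynomial in $N$ if and only if $\theta$ is polynomially bounded on it. Given the tree of any complete scheme, Resolve computes exact ranks in time polynomial in $N$, the size of that tree, and the length of the scheme.*

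When no node is binary there are no switches, and $\theta$ is the least possible size of the largest jointree table. Theorem 6 then says that jointree propagation is optimal among schemes, up to a polynomial. With binary nodes, the cancellation in Lemma 2 accounts for every superpolynomial saving that a scheme can achieve.

## 4 Exact Probabilistic Inference

In [11], *Predict* also serves to estimate whether $P(x)>\epsilon$. For real $\epsilon$ this estimate has an error that depends on the network. Lemma 3 lets us decide the question exactly.

**Corollary 3** *For rational probability tables, $P(e)$ can be computed exactly within the time bounds of Theorems 1 and 3.*

*Proof.* Run (2) once. The product of the denominators of all table entries is a common denominator for all message entries, so every number has polynomially many bits. ∎

A scheme that computes $P(e)$ also decides plausibility, by taking uniform rows. The lower bound of Theorem 6 therefore applies to numerical inference too.

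### 4.1 Inference Without a Fixed Tree

Theorem 6 cannot be extended from schemes to all algorithms. On some networks, Lemma 2 gives a polynomial algorithm that no fixed tree can match.

**Theorem 7** *There are binary networks $\Gamma_m$, with $O(m^2)$ nodes and in-degree at most two, such that $r(\Gamma_m)=2^{\Omega(m)}$, although $P(e)$ and the plausibility of $e$ can be computed in polynomial time for all tables.*

*Proof.* Take roots $y_{ij}$ for $1\le i\le m$ and $0\le j\le m$. For $1\le i,j\le m$, add a node $c_{ij}$ with parents $y_{i,j-1}$ and $y_{ij}$. Add also a node $z_{ij}$ with parents $c_{ij}$ and, if $i<m$, $z_{i+1,j}$. The sinks are the nodes $z_{1j}$.

Let row $i$ consist of the variables of the nodes $y_{i\cdot}$ and $c_{i\cdot}$. Let column $j$ consist of the variables of the nodes $z_{\cdot j}$. Each row and each column is connected through scopes, and each row shares a scope with each column.

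In any decomposition, the bags meeting row $i$ or column $j$ thus form a subtree, and these subtrees intersect pairwise. By the Helly property, some bag lies in all of them. That bag meets every row or every column. Each $I_v$ and $O_v$ meets at most one row and one column, so $w\ge m$. Theorems 3 and 6 give $r=2^{\Omega(m)}$.

For the algorithm, Lemma 2 lets us assume that the switch of $z_{ij}$ is on exactly when $i\le\tau_j$, for some height $\tau_j$. Summing the factor $g$ of the sink $z_{1j}$ over its value gives $[\tau_j\ge1]$.

Multiply the table of $c_{ij}$ by $f_{z_{ij}}$ and $g_{z_{i+1,j}}$, and sum over the values of $c_{ij}$ and $z_{i+1,j}$. Omit $z_{i+1,j}$ when $i=m$. The result is a function $M_{ij}$ of the two parents of $c_{ij}$. It equals 1 if $\tau_j<i$. Otherwise it is one of two fixed functions, $M^=_{ij}$ if $\tau_j=i$ and $M^>_{ij}$ if $\tau_j>i$.

The roots are independent. For fixed heights, the expectation of $\prod_{i,j}M_{ij}$ therefore factors over the rows $i$, and within row $i$ over the maximal intervals of columns with $\tau_j\ge i$. It follows that $P(e)=W_1(\{1,\dots,m\})$, where for nonempty intervals $J$ we set $W_{m+1}(J)=0$ and

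$$W_i(J)=\sum_{Y\subseteq J}\ \mathbb E\Big[\prod_{j\in Y}M^>_{ij}\prod_{j\in J\setminus Y}M^=_{ij}\Big]\prod_{J'}W_{i+1}(J').$$

Here $Y$ is the set of columns in $J$ with $\tau_j>i$, and $J'$ ranges over its maximal intervals. For $i=m$ only $Y=\emptyset$ is used.

A left-to-right scan of $J$ evaluates this sum. It needs to remember only the current root value and the start of the current interval of $Y$. There are $O(m^3)$ quantities $W_i(J)$, so the total time is polynomial. Uniform rows again decide plausibility. ∎

## 5 Discussion

**Ranks and probabilities.** Suppose a scheme decides plausibility for all quantifications of a network. By Theorem 6, its tree also yields all ranks and all exact probabilities at polynomially greater cost. For complete propagation based on structure alone, the order-of-magnitude abstraction thus gives no superpolynomial saving. It can still help by changing the structure. A pass of *Predict* removes the believed nodes, and each node left with two candidate values becomes binary and acquires a switch.

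**Finding the decomposition.** The polynomial bound of Corollary 2 requires a tree as input. Without one, Theorem 3 gives time $N^{O(w)}$, which is polynomial for bounded width and at most $N^{O(\log\theta)}$ in general. We do not know whether a decomposition of cost $(N\theta)^{O(1)}$ can be found in time $(N\theta)^{O(1)}$. We have not tried to optimize the exponent 68.

**Unrestricted algorithms.** Theorem 7 shows that polynomial cost is not necessary for polynomial time. We do not classify the networks that are tractable for arbitrary algorithms.

**Summary.** *Resolve* computes exact ranks under arbitrary evidence. It yields complete plausible sets in polynomial time under Goldszmidt's conditions, under bounded treewidth, and on some families of linear treewidth with arbitrary tables. On every network, its best message length is within a polynomial of that of any complete propagation scheme.
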